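# Lower Bounds for Computing the Constrained Total Variation Resolvent from the Unconstrained One

Claude

*Autonomous unpublished manuscript*

**Abstract.** For anisotropic total variation, denoising under a range constraint takes one unconstrained solve followed by clipping. We show how badly this fails for the standard isotropic total variation on planar grids. Errors are measured at the worst pixel, in units of the regularization parameter, over images of arbitrary size. First, the unconstrained solution can lie within Euclidean distance $\eta$ of the constraint set while clipping leaves an error of order $(\log(1/\eta))^{-1/2}$, and this order is sharp. Second, consider deterministic methods that access a box, with pixel-dependent lower bounds, only through $k$ projections, and that amplify errors in these projections at most polynomially in $k$. Their worst-case error is at least of order $(\log k)^{-1/2}$, however many unconstrained problems they solve exactly. The Chen–Tang iteration with step size $1/8$ and no relaxation attains this order without solving any. Third, even for a fixed range, the constrained solution cannot be composed from a bounded number of unconstrained solves and local maps with bounded stencils and Lipschitz constants.

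## 1. Introduction

The model of Rudin, Osher, and Fatemi [1] assigns to a noisy image $u$ the minimizer

$$D(u)=\arg\min_x\ \tfrac12\|x-u\|^2+\mu\|x\|_{TV}.\tag{1}$$

Here $\|x\|_{TV}=\varphi(Bx)$, where $B$ is the forward difference gradient and $\varphi$ sums the Euclidean lengths of the gradient vectors. This is the usual isotropic discretization [2]. If the intensities are known to lie in a box $C$, one uses instead

$$D_C(u)=\arg\min_{x\in C}\ \tfrac12\|x-u\|^2+\mu\|x\|_{TV}.\tag{2}$$

We fix $b\in[\mu,+\infty]$ and write $C_\ell=\{x:\ell\le x\le b\}$ for an image $\ell\le0$. Thus $C_0$ is a range constraint or the nonnegativity constraint.

Micchelli, Shen, and Xu [3] gave a fixed-point algorithm for (1). To treat (2), Chen and Tang [4] studied the resolvent $J_{S+L^*TL}$, where $S,T$ are maximal monotone and $L$ is linear. After a rescaling of the dual variable, their iteration reads

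$$x_k=J_S(u-L^*y_k),\qquad y_{k+1}=(1-\lambda_k)y_k+\lambda_kJ_{\gamma T^{-1}}(y_k+\gamma Lx_k),\tag{3}$$

with $0<\gamma\|L\|^2<2$ and $0<\lambda_k<2-\gamma\|L\|^2/2$. We always take $y_0=0$. Two ways of applying (3) to (2) are the following.

- **(A)** Take $S=N_C$ (the normal cone), $L=B$, and $T=\mu\partial\varphi$. Each step involves only neighboring pixels.
- **(B)** Take $S=\mu\partial\|\cdot\|_{TV}$, $L=I$, and $T=N_C$. Each step solves (1) exactly. For $\gamma=\lambda_k=1$ this is the Dykstra-like algorithm [5].

Chen and Tang proved strong convergence of (3), and left its rate and its comparison with other algorithms for future work. One would expect (B) to need far fewer steps than (A). We ask how much can be gained from an exact solver for (1).

### 1.1. Existing Work

For anisotropic total variation one has $D_{C_0}=P_{C_0}\circ D$. This belongs to the decomposition results of Yu [6] and of Pustelnik and Condat [7]. Adly, Bourdin, and Caubet [8] excluded a class of closed formulas for the proximity operator of a sum. Their result concerns formulas valid for all pairs of convex functions, so it leaves room for one tailored to (2).

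Beck and Teboulle [9] solved (2) by dual gradient methods, with global error bounds that grow with the image size. Lower bounds for first-order methods, such as [10], choose the linear operator adversarially and do not allow exact solves. Louchet and Moisan [11] observed that (1) is close to a local filter in practice. Kirisits, Scherzer, and Setterqvist [12] showed that the isotropic model lacks a minimality property of the anisotropic one. Zhang [13] studied the pixelwise statistical error of total variation denoising, whereas our subject is computational error.

We prove three results, all in the worst case over images of arbitrary size.

1. If $\operatorname{dist}(D(u),C_0)\le\eta\mu$, the largest possible pixel error of clipping has exact order $\mu(\log(1/\eta))^{-1/2}$ (Corollary 9).
2. Suppose a deterministic method accesses $C_\ell$ only through $k$ projections and amplifies errors in them by at most $\Lambda$. Then its pixel error is at least of order $\mu(\log(2+\Lambda k))^{-1/2}$ for some $u$ and $\ell$ (Theorem 12). Its other operations are unrestricted and need not be local. Scheme (B) obeys this bound already on $C_0$, while scheme (A) with $\gamma=1/8$ and $\lambda_k=1$ attains it.
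3. Suppose a method is tailored to $C_0$ and alternates $k$ unconstrained solves with arbitrary maps of stencil radius $\rho$. If it amplifies errors in the solves by at most $\Lambda$, its pixel error is at least of order $\mu/(\Lambda k^2+\sqrt{\log(2+\rho)})$ for some $u$ (Theorem 16).

Section 2 collects the tools. Section 3 constructs the example and proves a decay estimate that holds for $D$ but fails for $D_{C_0}$. Sections 4 and 5 derive the algorithmic consequences, and Section 6 concludes.

## 2. Preliminaries

By scaling, we assume from now on that $\mu=1$ and $b\ge1$. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants.

Images are real functions on a finite rectangle $\Omega\subset\mathbb Z^2$, and $\|\cdot\|$ is the unnormalized Euclidean norm. We put $w_\pm=\max(\pm w,0)$ and $Q_r=\{i\in\mathbb Z^2:|i|_\infty\le r\}$.

The *cell* $i$ consists of the pixels $i,i+e_1,i+e_2$ and the two edges $(i,i+e_a)$. A *field* $p$ assigns a number $p_a(i)$ to each edge in $\Omega$ and is zero on all other edges. The gradient is the field $B_ax(i)=x(i+e_a)-x(i)$. It satisfies $\|B\|^2\le8$, and $\operatorname{div}=-B^*$ is given by

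$$\operatorname{div}p(i)=\sum_{a=1}^2\big(p_a(i)-p_a(i-e_a)\big).$$

Let $Y(x)$ be the set of fields with $y(i)\in\partial|\cdot|(Bx(i))$ for every $i$. The optimality condition for (2) is

$$x=D_C(u)\iff x=P_C(u+\operatorname{div}y)\ \text{ for some }y\in Y(x).\tag{4}$$

For (1), omit $P_C$. Projection onto a box is firmly nonexpansive at each pixel separately.

**Definition 1.** An image $w$ and a field $p$ form a *passive pair* if, in every cell,

$$|p|\le2,\qquad\langle p,Bw\rangle\ge\tfrac12|p|^2|Bw|.\tag{5}$$

**Lemma 2.** *(i) If $y\in Y(x)$ and $y'\in Y(x')$, then $(x-x',y-y')$ is passive.*

*(ii) If $(w,p)$ is passive, then $p=y-y'$ with $y\in Y(w)$ and $y'\in Y(0)$.*

*Proof.* (i) In each cell,
$$\langle y-y',Bx\rangle=|Bx|(1-\langle y,y'\rangle)\ge\tfrac12|Bx||y-y'|^2.$$
Add the corresponding inequality for $x'$ and use $|Bx|+|Bx'|\ge|B(x-x')|$.

(ii) Put $y=Bw/|Bw|$ where $Bw\ne0$, and $y=p/2$ elsewhere. Then (5) gives $|y-p|\le1$. ∎

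The next lemma is the classical logarithmic cutoff argument of planar potential theory.

**Lemma 3.** *Let $w$ be an image, let $|p|\le2$ in every cell, and put $e=w\operatorname{div}p+\langle p,Bw\rangle$.*

*(i) If $0\le\chi\le1$ and $|w|\le9$ within distance one of the support of $\chi$, then*
$$\sum\chi^2e\le\tfrac12\|\chi w\|^2+O(\|B\chi\|^2).$$

*(ii) If $|w|\le9$ and $e\ge w^2-\eta$ everywhere, with $0<\eta\le1/2$, then $\|w\|_\infty\lesssim(\log(1/\eta))^{-1/2}$.*

*Proof.* (i) Summation by parts gives
$$\sum\chi^2e=-\sum_{i,a}p_a(i)\,w(i+e_a)\,B_a(\chi^2)(i).$$
Now use $|B_a(\chi^2)(i)|\le|B_a\chi(i)|\,(2\chi(i+e_a)+|B_a\chi(i)|)$ and Young's inequality.

(ii) Fix $i_0$ and take $\chi(i)=(1-\log(1+|i-i_0|_\infty)/\log R)_+$ with $R=2\eta^{-1/3}$. Then $\|B\chi\|^2\lesssim1/\log R$, so (i) yields $w(i_0)^2\lesssim1/\log R+\eta R^2$. ∎

**Lemma 4** (see [14, Lemma 2.3 and Theorem 3.1]). *Let $F$ be convex with $\beta$-Lipschitz gradient, and let $K$ be compact and convex. If $y_0\in K$ and $y_{j+1}=P_K(y_j-\nabla F(y_j)/\beta)$, then, for $j\ge1$,*
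$$F(y_j)-\min_KF\le\frac{\beta(\operatorname{diam}K)^2}{2j},\qquad F(y_j)-F(y_{j+1})\ge\frac\beta2\|y_{j+1}-y_j\|^2.$$

The iteration map is nonexpansive, so the step lengths do not increase. Summing over $k/2\le j\le k$ therefore gives

$$\|y_{k+1}-y_k\|\le2\operatorname{diam}(K)/k.\tag{6}$$

## 3. Comparing the Resolvent Operators (1) and (2)

We begin with the construction. As in the theory of monotone networks [15], it helps to read $w$ as a voltage and $p$ as a current. An isotropic cell can act as an almost lossless transformer. We use such cells to concentrate the power of many small voltages at one pixel.

**Lemma 5.** *Let $N\ge1$ be an integer, $\Omega\supset Q_{4^{N+2}}$, and $c_0=1/7680$. There is a passive pair $(w,p)$ such that*

$$\operatorname{div}p\ge w,\qquad\|w\|_\infty\le1,\qquad w(0)\ge c_0N^{-1/2},\qquad\|w_-\|\le2^{-N/2},\tag{7}$$

*and $w\ge0$ on $Q_{2^N+1}$.*

*Proof.* We construct a finitely supported pair on $\mathbb Z^2$ and translate it at the end. Unspecified values of $w$ and $p$ are zero. Put $\kappa=1/64$ and $V=\kappa/(120N)$. For $0\le j\le N$, put
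$$n_j=2^j,\qquad V_j=V/n_j,\qquad t_j=4(n_j-1).$$
Let $h_j=n_j$ for $j<N$, and $h_N=1$.

*Step 1: building blocks.* A *transformer of strength* $s\in[0,1/4]$ is a cell in which
$$Bw=-\beta(1,2)\ \text{ for some }\beta>0,\qquad p=(s,\,-s/2-2s^2).$$
It satisfies (5), since $\langle p,Bw\rangle=4\beta s^2$ and $\frac12|p|^2|Bw|\le\sqrt5\,\beta s^2$. It contributes to $\operatorname{div}p$ the amount $s/2-2s^2$ at its base pixel, $-s$ at its right pixel, and a nonnegative amount at its upper pixel.

A *wire* is a connected set of cells whose pixels all have the same value. In these cells (5) requires only $|p|\le2$. Any function $f$ with zero sum on the pixels of a wire is the divergence of a field on its edges. Routing along a spanning tree gives such a field with all edge values bounded in modulus by $\sum f_-$.

*Step 2: the image.* For $0\le j\le N$ and $0\le m<n_j$, the wire $A_{j,m}$ has value $V_j$ and consists of the following cells:

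- the cells $(5m,t)$ with $t_j\le t\le t_j+2h_j-2$, and the cells $(5m+1,t)$ for even $t$ in this range;
- if $j\ge1$, with $m'=\lfloor m/2\rfloor$, the path that starts at $(5m'+3,t_{j-1})$, rises to row $t_{j-1}+2n_{j-1}+m'$, runs horizontally to column $5m$, and rises to $(5m,t_j)$.

In the rows $t_j\le t<t_j+2h_j$, the pixels of level $j$ occupy columns congruent to $0$ or $1$ modulo $5$ and, in even rows, columns congruent to $2$. The pixels of level $j+1$ occupy columns congruent to $3$ or $4$ there. The remaining rows before $t_{j+1}$ contain only level $j+1$. Hence different levels share no pixel. Wires of the same level may overlap, but a cell belongs to at most five of them. Each $A_{j,m}$ has at most $10n_j$ cells, and so at most $30n_j$ pixels.

For $0\le m<n_N$, add a terminal wire with cells $(5m+3,t)$, $t_N\le t<t_N+n_N^2$. It has $2n_N^2+1$ pixels, and we give it the value $-\nu$, where $\nu=4\kappa/(2n_N^2+1)$. Give the pixel $(5m+2,t_N+1)$ the value $-V_N-2\nu$.

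Finally, let $M$ be the largest integer with $4^{M+1}\le30N$, and set $w(-a,0)=2^aV$ for $1\le a\le M$.

*Step 3: the transformers.* The gradient is a negative multiple of $(1,2)$ in each of the $h_j$ cells
$$(5m+2,\,t_j+2l),\qquad0\le l<h_j.$$
Make each a transformer of strength $I_j/h_j$, where
$$I_0=\kappa,\qquad I_j=I_{j-1}+16\kappa^22^{-j}+60V\quad(0<j<N),\qquad I_N=4\kappa.$$
We have $I_j\le2\kappa$ for $j<N$. Consequently,

$$\frac{I_j}2-\frac{2I_j^2}{h_j}\ge\frac{I_{j-1}}2+30V\qquad(1\le j\le N).\tag{8}$$

Make the cell $(-a,0)$, $1\le a\le M$, a transformer of strength $s_a=2^{-a}\tau_a$, where
$$\tau_a=\tfrac\kappa4(1+2^{-a})-4^aV.$$
For $a\le M+1$ we have $0\le\tau_a\le\kappa/2$. For $a\le M$ it follows that
$$\tau_a-\tau_{a+1}=\tfrac\kappa82^{-a}+3\cdot4^aV\ge4\tau_a^22^{-a}+2\cdot4^aV.$$
Equivalently, $s_a/2-2s_a^2-s_{a+1}\ge2^aV$. Thus $\operatorname{div}p\ge w$ at every pixel $(-a,0)$.

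*Step 4: the field on the wires.* The transformers based on $A_{j,m}$ contribute a total of $I_j/2-2I_j^2/h_j\le2\kappa$ to the divergence there. Assign these contributions to $A_{j,m}$. For $j\ge1$, also assign to it half of each negative contribution of the transformers based on $A_{j-1,\lfloor m/2\rfloor}$. These halves total $-I_{j-1}/2$.

The sum of $w$ over the wire is at most $30V$. By (8) and Step 1, there is a field on the wire, bounded by $2\kappa$ on each edge, whose divergence plus the assigned contributions is at least $V_j$ at every pixel of the wire. The same holds for $A_{0,0}$, to which we assign the contribution $-s_1$: it has five pixels, and $\kappa/2-2\kappa^2\ge s_1+5V$. On each terminal wire, spread the contribution $-4\kappa$ evenly, so that $\operatorname{div}p=-\nu=w$.

Add all these fields. Then $|p|\le10\sqrt2\,\kappa<2$ in the wire cells, so $(w,p)$ is passive, and $\operatorname{div}p\ge w$ on all wires. At every pixel not yet considered, $w\le0\le\operatorname{div}p$.

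*Step 5: the estimates.* Clearly $\|w\|_\infty\le1$. Maximality of $M$ gives $2^M\ge\sqrt N$, so $w(-M,0)\ge c_0N^{-1/2}$. Moreover,
$$\|w_-\|^2=n_N\big[(2n_N^2+1)\nu^2+(V_N+2\nu)^2\big]\le1/n_N.$$
Negative values occur only in rows $t\ge t_N\ge2^N+2$. Translating $(-M,0)$ to the origin completes the proof. ∎

The construction discards current at pixels of value zero, as the inequality $\operatorname{div}p\ge w$ permits. We next show that when equality is required, planarity forces faster decay.

**Lemma 6.** *Let $(w,p)$ be passive, and put*
$$E(r)=\sum_{i\in Q_r}\big(w(i)^2+\langle p(i),Bw(i)\rangle\big).$$
*Let $1\le r\le s$ be integers such that $Q_{2s+2}\subset\Omega$ and $\operatorname{div}p=w$ on $Q_{2s+1}$. With $\Delta=E(2s+1)-E(r)$,*

$$E(r)\lesssim\Delta^{3/4}+(\Delta r/s)^{1/2}.\tag{9}$$

*Proof.* Identify each pixel with the unit square centered at it, and each edge $(i,i+e_a)$ with the common side $\sigma$ of the two squares. Write $p_\sigma=p_a(i)$ and $w_\sigma=w(i+e_a)$. Let $\mathcal Q_t$ be the union of the squares of $Q_t$. By averaging, there is an integer $t\in(s,2s]$ with

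$$\sum_{\sigma\subset\partial\mathcal Q_t}w_\sigma^2\le2\Delta/s.\tag{10}$$

*Step 1: a cutoff that is constant along streamlines.* Let $P$ be the Raviart–Thomas interpolant [16] of $p$. In each square, $P_a$ is the affine function of the $a$th coordinate that equals $p_\sigma$ on the two sides normal to $e_a$. Normal components are continuous across sides, $|P|\lesssim1$, and $\operatorname{div}P=w(i)$ in the square $i\in Q_t$.

Put $\psi=\min(1,\operatorname{dist}(\cdot,\mathcal Q_r))$. The *cost* of a polygonal path with unit normal $\mathbf n$ is $\int\psi|P\cdot\mathbf n|$. For $\xi$ in the interior of $\mathcal Q_t$, let $d(\xi)$ be the infimum of the costs of paths from $0$ to $\xi$ in that interior. The function $d$ is Lipschitz, so it extends to $\mathcal Q_t$. It vanishes on $\mathcal Q_r$ and varies by at most $|p_\sigma|$ along a side $\sigma$. Inside a square, a segment of length $\varepsilon$ leaving $\xi$ in the direction $P(\xi)$ costs $o(\varepsilon)$. Hence $\nabla d\cdot P=0$ almost everywhere.

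Fix $\delta>0$ and put $g=(1-d/\delta)_+$. Define $q_\sigma$ as $p_\sigma$ times the mean of $g$ on $\sigma$. The divergence theorem for $gP$ shows that $\operatorname{div}q(i)$ is $w(i)$ times the mean of $g$ on the square $i$. Thus $w\operatorname{div}q\ge0$ on $Q_t$. On $Q_r$ we have $q=p$ and $\operatorname{div}q=w$.

The two sides belonging to the cell $i$ meet at $\xi_i=i+(\frac12,\frac12)$. Therefore $|q_a(i)-g(\xi_i)p_a(i)|\le p_a(i)^2/\delta$, and (5) gives, in this cell,
$$\langle q,Bw\rangle\ge-|p|^2|Bw|/\delta\ge-2\langle p,Bw\rangle/\delta.$$
The sum of $w\operatorname{div}q+\langle q,Bw\rangle$ over $Q_t$ telescopes to boundary terms $\pm q_\sigma w_\sigma$. We obtain

$$E(r)-2\Delta/\delta\le\sum_{\sigma\subset\partial\mathcal Q_t}|q_\sigma||w_\sigma|.\tag{11}$$

*Step 2: the boundary flux.* Consider a boundary side $\sigma$ with $q_\sigma\ne0$. In its relative interior, choose two points of $\{d<\delta\}$ whose distance is at least half the measure of $\sigma\cap\{d<\delta\}$. Let $\sigma^*$ be the segment between them, and let $F_\sigma\le2$ be the absolute flux of $P$ through $\sigma^*$. Then $|q_\sigma|\le2F_\sigma$.

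Join each chosen point to $0$ by a polygonal path of cost less than $\delta$ that meets $\partial\mathcal Q_t$ only at that point. The union of these paths is a finite plane graph. Take a shortest-path tree in it, rooted at $0$. The tree path $\Gamma_\sigma$ between the endpoints of $\sigma^*$ costs less than $2\delta$. Together with $\sigma^*$, it bounds an open polygon $U_\sigma$ whose closure meets $\partial\mathcal Q_t$ exactly in $\sigma^*$.

These polygons are disjoint. Indeed, for $\tau\ne\sigma$, both ends of $\Gamma_\tau$ lie outside $\overline{U_\sigma}$. If $\Gamma_\tau$ entered $U_\sigma$, one of its subarcs would form a cycle with part of $\Gamma_\sigma$. Hence the connected set $U_\sigma$ misses $\partial U_\tau$. It is not contained in $U_\tau$, because $\sigma^*$ misses $\overline{U_\tau}$.

The divergence theorem now gives $F_\sigma\le2\delta+a_\sigma$, where $a_\sigma=\int_{U_\sigma}|\operatorname{div}(\psi P)|$. By disjointness and the Cauchy–Schwarz inequality,
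$$\sum_\sigma a_\sigma\lesssim r+\sum_{Q_t\setminus Q_r}|w|\lesssim r+s\sqrt\Delta.$$
Since $F_\sigma\le2$, we have $F_\sigma^2\le8\delta^2+4a_\sigma$. There are $O(s)$ boundary sides, so
$$\sum_{\sigma\subset\partial\mathcal Q_t}q_\sigma^2\lesssim s\delta^2+r+s\sqrt\Delta.$$
Together with (10) and (11), this yields
$$E(r)\lesssim\Delta/\delta+\sqrt\Delta\,\big(\delta^2+r/s+\sqrt\Delta\big)^{1/2}.$$
Take $\delta=\Delta^{1/4}$, or any $\delta>0$ if $\Delta=0$. ∎

**Lemma 7.** *Let $r\ge1$ and $R\ge8r$ be integers with $Q_{R+1}\subset\Omega$. If $v=v'$ on $Q_R$, then*
$$\|D(v)-D(v')\|_{\ell^2(Q_r)}\lesssim1/\log(R/r).$$

*Proof.* By (4) and Lemma 2, $w=D(v)-D(v')$ belongs to a passive pair with $\operatorname{div}p=w$ on $Q_R$. In particular $|w|\le8$ there. Lemma 3(i), with $\chi(i)=\min(1,(2-2|i|_\infty/R)_+)$, gives $E(R/2)\lesssim1$.

We may assume that $\varepsilon=E(r)>0$. Put $h=\lceil1/\varepsilon\rceil$, $r_0=r$, $r_{j+1}=2hr_j+1$, and $E_j=E(r_j)$. Let $n$ be the last index with $r_n\le R/2$. For $j<n$, Lemma 6 gives
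$$E_j\lesssim(E_{j+1}-E_j)^{3/4}+\big(\varepsilon(E_{j+1}-E_j)\big)^{1/2}.$$
Since $\varepsilon\le E_j\lesssim1$, it follows that $E_{j+1}-E_j\gtrsim E_j^{4/3}$, and then that $E_j^{-1/3}-E_{j+1}^{-1/3}\gtrsim1$. Hence $n\lesssim\varepsilon^{-1/3}$. From $R/2<(3h)^{n+1}r$ we conclude that
$$\log(R/r)\lesssim\varepsilon^{-1/3}\log(3h)\lesssim\varepsilon^{-1/2}.$$
The norm to be estimated is at most $\varepsilon^{1/2}$. ∎

The following example underlies all our lower bounds.

**Theorem 8.** *Let $N$, $\Omega$, and $w$ be as in Lemma 5. There are images $u,u'$ with $\|u\|_\infty,\|u'\|_\infty\le5$ such that*

*(i) $D(u)=w$ and $D_{C_0}(u)=0$;*

*(ii) $u'=u$ on $Q_{2^N}$ and $D_{C_0}(u')=w_+$.*

*Proof.* Write $p=y-y'$ as in Lemma 2(ii), and put $u=w-\operatorname{div}y$. Then $D(u)=w$ by (4). Also, $u+\operatorname{div}y'=w-\operatorname{div}p\le0$ and $y'\in Y(0)$, so $D_{C_0}(u)=0$.

Choose $\tilde y\in Y(w_+)$ equal to $y$ in every cell where $Bw_+=Bw$, and put $u'=w_+-\operatorname{div}\tilde y$. Since $w_+\in C_0$, we have $D_{C_0}(u')=w_+$. Since $w_+=w$ on $Q_{2^N+1}$, we have $u'=u$ on $Q_{2^N}$. ∎

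**Corollary 9.** *For $0<\eta\le1/2$, let $\omega(\eta)$ be the supremum of $\|P_{C_0}D(u)-D_{C_0}(u)\|_\infty$ over all rectangles and all $u$ with $\operatorname{dist}(D(u),C_0)\le\eta$. Then*
$$(\log(1/\eta))^{-1/2}\lesssim\omega(\eta)\lesssim(\log(1/\eta))^{-1/2}.$$

*Proof.* For the lower bound, use Theorem 8(i) with $N=\lceil2\log_2(1/\eta)\rceil$.

For the upper bound, let $y,y'$ be the fields in (4) for $D(u)$ and $D_{C_0}(u)$. Put $p=y-y'$, $w=D(u)-D_{C_0}(u)$, and $\tilde w=P_{C_0}D(u)-D_{C_0}(u)$. At each pixel,
$$\tilde w\operatorname{div}p\ge\tilde w^2,\qquad|\tilde w|\le8,\qquad|w-\tilde w|\le\eta.$$
Thus $w\operatorname{div}p\ge w^2-25\eta$, while $\langle p,Bw\rangle\ge0$ by Lemma 2. Apply Lemma 3(ii) if $\eta\le1/50$, and use $|\tilde w|\le8$ otherwise. ∎

*Remark 10.* Regard $w_+\in C_0$ as the clean image and $u$ as its observation. The unconstrained model has Euclidean error at most $2^{-N/2}$, and the constrained model has error at least $c_0N^{-1/2}$. Thus, for adversarial noise, a correct range constraint can lower the PSNR of isotropic denoising by an arbitrary amount. This does not conflict with the gains reported in [4]. Those experiments use the anisotropic model, where the constraint amounts to clipping and cannot increase the error.

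## 4. Application to Splitting Methods

We first consider methods that, like (3), use the constraint through its projection.

**Definition 11.** Fix $\Omega$ and $b$. A *$k$-projection method* is a deterministic procedure that receives $u$, evaluates $P_C$ at $k$ adaptively chosen points, and returns an image. It has no other access to $C$, and its other computations are unrestricted.

For $\Lambda\ge1$, the method is *$\Lambda$-stable* if the following holds for every $u$ and every $C=C_\ell$. When arbitrary images $e_1,\dots,e_k$ are added to the successive answers and the computation continues with the altered answers, the output changes by at most $\Lambda\sum_j\|e_j\|$ in the maximum norm.

In particular, such a method may solve any number of linear systems or problems (1) exactly.

**Theorem 12.** *Let $k,\Lambda\ge1$, and let both sides of $\Omega$ exceed a suitable fixed power of $2+\Lambda k$. For every $\Lambda$-stable $k$-projection method there are $u$ and $\ell$, with $\|u\|_\infty\le5$ and $-1\le\ell\le0$, such that its output $\hat x$ satisfies*

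$$\|\hat x-D_{C_\ell}(u)\|_\infty\gtrsim(\log(2+\Lambda k))^{-1/2}.\tag{12}$$

*If the method returns $D(u)$ whenever $D(u)$ lies in the given box, one can take $\ell=0$.*

*Proof.* Choose $N\lesssim\log(2+\Lambda k)$ with $\Lambda k2^{-N/2}\le\frac12c_0N^{-1/2}$. After a translation, $\Omega\supset Q_{4^{N+2}}$. Take $u,w$ from Theorem 8 and put $\ell=-w_-$. Then $w\in C_\ell$, so
$$D_{C_\ell}(u)=w,\qquad D_{C_0}(u)=0.$$
For every $v$ we have $\|P_{C_0}v-P_{C_\ell}v\|\le\|\ell\|\le2^{-N/2}$. The run for $C_0$ is therefore a run for $C_\ell$ with errors of at most this size. By stability, the two outputs differ at the origin by at most $\frac12c_0N^{-1/2}$. The two solutions differ there by at least $c_0N^{-1/2}$, so one output has error at least $\frac14c_0N^{-1/2}$.

Under the additional hypothesis the output for $C_\ell$ is exact, so the error occurs for $C_0$. ∎

**Corollary 13.** *For all parameters allowed in (3), chosen independently of $u$ and $C$, schemes (A) and (B) are $2$-stable. For $k\ge2$, the worst-case pixel error of $x_k$ in scheme (B) on $C_0$ is at least of order $(\log k)^{-1/2}$.*

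*Proof.* Each exact map $y_j\mapsto y_{j+1}$ is nonexpansive [4, proof of Theorem 12]. An error $e_j$ in a projection changes $y_{j+1}$ by at most $\lambda_j\gamma\|L\|\|e_j\|$. For (B), this follows from $J_{\gamma T^{-1}}(v)=v-\gamma P_C(v/\gamma)$. The map $y_k\mapsto x_k$ is $\|L\|$-Lipschitz, and $\lambda_j\gamma\|L\|^2\le2$. An error in the last projection of (A) enters the output with factor one. This proves stability.

In (B), $D(u)\in C$ implies $y_j=0$ and $x_j=D(u)$ for all $j$. The last part of Theorem 12 therefore applies. ∎

Thus scheme (B), including the Dykstra-like algorithm, needs at least $\exp(c\,\varepsilon^{-2})$ exact solves to guarantee a small pixel error $\varepsilon$, for an absolute $c>0$. We now show that (12) is sharp.

**Theorem 14.** *Let $\gamma=1/8$ and $\lambda_j=1$ in scheme (A). For every rectangle, every $C=C_\ell$, every $u$, and every $k\ge2$,*
$$\|x_k-D_C(u)\|_\infty\lesssim(\log k)^{-1/2}.$$

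*Proof.* Let $K$ be the set of fields with $|y(i)|\le1$ for all $i$. The scheme is
$$x_j=P_C(u+\operatorname{div}y_j),\qquad y_{j+1}=P_K(y_j+Bx_j/8).$$
By (4) its error never exceeds $8$, so we may assume that $k$ is large. It is the iteration of Lemma 4, with $\beta=8$, for the convex function
$$F(y)=\tfrac12\|u+\operatorname{div}y\|^2-\tfrac12\operatorname{dist}(u+\operatorname{div}y,C)^2.$$

We first bound the step at an arbitrary pixel, which we take as the origin. Let $(\hat x_j,\hat y_j)$ be the same iteration with $K$ replaced by the set of its elements supported in $Q_R$, where $R=k^{2/3}$. By (6), $\|\hat y_{k+1}-\hat y_k\|\lesssim k^{-1/3}$.

We compare the two runs by the standard method of exponential weights. Put $\theta(i)=\exp(-|i|_\infty/\sqrt k)$ and $\|f\|_\theta^2=\sum\theta|f|^2$. Let $v_j=y_j-\hat y_j$ and $\xi_j=x_j-\hat x_j$. Since $\xi_j\operatorname{div}v_j\ge\xi_j^2$ at each pixel, summation by parts gives
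$$\sum\theta\langle v_j,B\xi_j\rangle\le-\|\xi_j\|_\theta^2+O(k^{-1/2})\|\xi_j\|_\theta\|v_j\|_\theta.$$
Also $\|B\xi_j\|_\theta^2\le9\|\xi_j\|_\theta^2$ for large $k$. We have $|v_{j+1}|\le|v_j+B\xi_j/8|$ on $Q_R$, and $|v_{j+1}|\le1$ elsewhere. Expanding the square and using $9/64<1/4$, we get
$$\|v_{j+1}\|_\theta^2\le(1+O(1/k))\|v_j\|_\theta^2+O\big(k^2\exp(-k^{1/6})\big).$$
Since $v_0=0$, it follows that $|v_j(0)|^2\lesssim k^3\exp(-k^{1/6})$ for $j\le k+1$. As the pixel was arbitrary, $|y_{k+1}-y_k|\lesssim k^{-1/3}$ everywhere.

Now let $y^*$ be a field in (4) for $D_C(u)$. Put $w=x_k-D_C(u)$ and $p=y_{k+1}-y^*$. Firm nonexpansiveness and monotonicity of the normal cone of the unit disk give, at each pixel,
$$w\operatorname{div}(y_k-y^*)\ge w^2,\qquad\langle p,\,Bw-8(y_{k+1}-y_k)\rangle\ge0.$$
Hence $w\operatorname{div}p+\langle p,Bw\rangle\ge w^2-O(k^{-1/3})$, and Lemma 3(ii) applies. ∎

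## 5. Application to Decomposition Formulas

A formula designed for $C_0$ could use the constraint in ways that Definition 11 excludes. We now allow arbitrary local operations that depend on $C_0$.

**Definition 15.** A *reduction with $k$ solves and radius $\rho$* computes

$$z_j=D\big(F_j(u,z_1,\dots,z_{j-1})\big)\quad(1\le j\le k),\qquad\hat x=F_{k+1}(u,z_1,\dots,z_k).\tag{13}$$

The value of each $F_j$ at a pixel $i$ depends only on its arguments on $i+Q_\rho$. The maps are otherwise arbitrary, and may depend on $i$, $\Omega$, and $b$. Stability is defined as in Definition 11, with the errors now added to the $z_j$.

Solves with another fixed regularization parameter $\tau>0$ are included, because they equal $\tau D(\cdot/\tau)$.

**Theorem 16.** *Let $k,\rho\ge0$ be integers and let $\Lambda\ge1$. Suppose both sides of $\Omega$ are sufficiently large in terms of these numbers. For every $\Lambda$-stable reduction with $k$ solves and radius $\rho$, there is an image $u$ with $\|u\|_\infty\le5$ and*

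$$\|\hat x-D_{C_0}(u)\|_\infty\gtrsim\frac1{\Lambda k^2+\sqrt{\log(2+\rho)}}.\tag{14}$$

*Proof.* We may assume that $\rho\ge1$. Let $m\ge3$ be an integer to be chosen, and put
$$R_j=2^{(k-j)(m+1)}\rho\quad(0\le j\le k),\qquad N=k(m+1)+\lceil\log_2\rho\rceil+1.$$
Take $u,u'$ from Theorem 8. They agree on $Q_{R_0}$, and their constrained solutions differ by at least $c_0N^{-1/2}$ at the origin. If $k=0$, the two outputs agree at the origin and (14) follows.

Let $k\ge1$. We construct a run on $u'$ with errors $\|e_j\|\lesssim1/m$ whose $j$th answer agrees on $Q_{R_j}$ with that of the exact run on $u$. Suppose this has been done for all indices below $j$. The inputs of the $j$th solves then agree on $Q_{R_{j-1}-\rho}$, and $R_{j-1}-\rho\ge2^mR_j$. By Lemma 7, the two exact answers differ by $O(1/m)$ in $\ell^2(Q_{R_j})$. Let $e_j$ cancel this difference on $Q_{R_j}$ and vanish elsewhere. This completes the induction.

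Since $R_k=\rho$, these two runs have the same output at the origin. By stability, the exact outputs for $u$ and $u'$ differ there by $O(\Lambda k/m)$.

Let $H$ be the denominator in (14), and choose $m=\lceil aH^2/k\rceil$ with a constant $a\ge3$. Then
$$N\lesssim aH^2,\qquad\Lambda k/m\le1/(aH),$$
with an implied constant independent of $a$. For a sufficiently large absolute $a$, the outputs therefore differ at the origin by at most $\frac12c_0N^{-1/2}$. One of them has error at least $\frac14c_0N^{-1/2}\gtrsim1/H$. ∎

**Corollary 17.** *There are no finite $k,\rho,A$ such that, on every rectangle, $D_{C_0}$ has the form (13) with maps of radius $\rho$ satisfying*
$$\|F_j(u,z)-F_j(u,z')\|\le A\sum_{l<j}\|z_l-z_l'\|.$$

*Proof.* Since $D$ is nonexpansive, such a reduction is $(1+A)^k$-stable. Theorem 16 gives a positive error on a large rectangle. ∎

*Remark 18.* For anisotropic total variation such a formula exists with $k=1$, $\rho=0$, and $A=1$. Also, with prescribed parameters, $n$ steps of scheme (A) form a reduction with no solves and radius $2n$. Hence Theorem 14 is sharp already for the fixed constraint $C_0$.

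## 6. Conclusions

For planar isotropic total variation, exact unconstrained solves do not improve the order of the worst-case pixel error of polynomially stable projection methods over the boxes $C_\ell$. That order is $(\log k)^{-1/2}$, and the Chen–Tang iteration attains it with $\gamma=1/8$ and $\lambda_k=1$. The range constraint also lets distant data influence a pixel more strongly than is possible without it. This excludes every finite decomposition into unconstrained solves and uniformly local Lipschitz maps.

The examples are adversarial and the constants are small, so the results do not predict behavior on typical photographs. We do not know the optimal dependence on $k$ in Theorem 16.
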